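\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,natbib}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{proposition}{Proposition}[section]
\title{Proper Scoring Rules with a Consistent\\ Attitude to Unlikely Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Machete showed that, on two outcomes, the logarithmic scoring rule prefers over-estimating the less likely outcome to under-estimating it by the same amount, whilst the spherical rule prefers the reverse. We determine how far this extends to three or more outcomes. The errors considered change the probability of an event, by any admissible amount, and leave the conditional distributions intact. A proper rule on the positive forecasts that weakly prefers over-estimating every event of probability below $1/2$ must be a linear combination of the logarithmic score, a quadratic score and pairwise exponential scores. No regularity is assumed. A proper rule that weakly prefers under-estimating every such event must be quadratic, and hence indifferent. This impossibility is sharp, since it fails when $1/2$ is replaced by any smaller threshold. It also holds for classes of densities that are closed under these errors.
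\end{abstract}

\section{Introduction}
A proper scoring rule gives the ideal forecast the smallest expected loss \citep{sav-71,gne-07}. Propriety does not say which of two imperfect forecasts should win. A user of forecasts often has a view on this, because understating a small risk and overstating it have different consequences. It is therefore natural to ask which such views a proper scoring rule is able to express.

\citet{mac-13} compared forecasts whose errors from the ideal are equal and opposite. For two outcomes, he proved that the logarithmic rule favours the forecast that over-estimates the less likely outcome, that the spherical rule favours the one that under-estimates it, and that the Brier score is indifferent. He also showed that, under the logarithmic rule, an over-estimate by $\gamma$ ties with an under-estimate by some $\gamma^*<\gamma$, and he obtained related results for densities with odd errors. On this basis he recommended the logarithmic rule when a rare event such as drought should not be understated, and the spherical rule when a rare event such as extreme inflation should not be overstated. A forecast with more than two outcomes, however, assigns probabilities to many unlikely events at once. Can one rule take the same attitude to all of them?

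For two outcomes, the representation of proper rules by a weight function \citep{shu-66,sch-89,buj-05} gives infinite-dimensional families with either attitude. Beyond two outcomes, the closest work we know is that of \citet{buc-25}, who found the direction of asymmetry of several standard rules within location, scale and exponential families. Like Machete's, their results start from given rules and do not say which attitudes are attainable. The classical uniqueness theorems do range over all rules or entropies, but they impose locality \citep{shu-66}, sufficiency \citep{jia-14} or a chain rule \citep{fad-56}, and only the logarithmic solution survives.

This paper answers the question for all proper rules on three or more outcomes. The attitude of the logarithmic rule confines a rule to an explicit finite-dimensional family. Besides the logarithmic and quadratic scores, this family has exactly one further ingredient, the pairwise exponential score. Pairwise scores of this kind are known \citep{daw-12,tan-20}; what is new is that nothing else occurs. The attitude of the binary spherical rule cannot be extended at all, except by rules that are indifferent. It becomes attainable if it is only required for events of probability at most $\tau$, for any $\tau<1/2$. We also obtain a sharp lower bound on $\gamma^*/\gamma$, in the limit of rare events, for strictly proper rules with the logarithmic attitude.

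Section~\ref{sec:cat} treats categorical forecasts. It states the classification, derives its consequences and then proves it. Section~\ref{sec:dens} turns to density forecasts, and section~\ref{sec:disc} discusses the scope of the results.

\section{Categorical Forecasts}
\label{sec:cat}
Let $\mathcal{P}_m$ be the set of probability vectors with $m$ positive entries, and let $e_1,\ldots,e_m$ be the unit vectors. A {\em scoring rule} is any real function $S(f,j)$ of a forecast $f\in\mathcal{P}_m$ and a category $j$, regarded as a loss. For any probability vector $p$, write $S(f,p)=\sum_jp_jS(f,j)$. The rule is {\em proper} if $S(f,p)\ge S(p,p)$ for all $f,p\in\mathcal{P}_m$, and {\em strictly proper} if equality forces $f=p$.

A {\em split} is a pair $(\mu,\nu)$ of probability vectors whose supports are an event $A$ and its complement. The vector
\begin{equation*}
p_t=t\mu+(1-t)\nu,\qquad 0<t<1,
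\end{equation*}
gives $A$ probability $t$ and has conditional distributions $\mu$ and $\nu$. If $p_t$ is the ideal forecast, then $p_{t-\gamma}$ and $p_{t+\gamma}$ have opposite errors. The margin in favour of over-estimating $A$ is
\begin{equation*}
M(t,\gamma)=S(p_{t-\gamma},p_t)-S(p_{t+\gamma},p_t),\qquad 0<\gamma<\min(t,1-t).
\end{equation*}
We call a rule
\begin{itemize}
\item {\em cautious} if $M(t,\gamma)\ge0$ whenever $0<\gamma<t<1/2$;
\item {\em bold} if $M(t,\gamma)\le0$ whenever $0<\gamma<t<1/2$;
\item {\em even-handed} if $M(1/2,\gamma)=0$ whenever $0<\gamma<1/2$.
\end{itemize}
Each condition is required for every split. For $m=2$, Propositions 2.1 and 2.6 of \citet{mac-13} say that the logarithmic rule is cautious and the spherical rule is bold, with strict inequalities.

\subsection{The logarithmic, exponential and quadratic scores}
Consider the rules
\begin{equation}
S(f,j)=-a\log f_j+\sum_{k\ne j}c_{jk}\sqrt{\frac{f_k}{f_j}}+(f-e_j)^{\top}K(f-e_j)+b_j,
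\label{eq:family}
\end{equation}
where $a$ and $b_j$ are real, $c_{jk}=c_{kj}\ge0$, and $K$ is a symmetric matrix. We call the rule {\em quadratic} if $a$ and all the $c_{jk}$ vanish. The Brier score and the Ranked Probability Score are of this type. The second term is the {\em pairwise exponential score}. It is proper because
$$p_j\sqrt{f_k/f_j}+p_k\sqrt{f_j/f_k}\ge2\sqrt{p_jp_k},$$
and it is strictly proper when all the $c_{jk}$ are positive. Hence~(\ref{eq:family}) is proper whenever $a\ge0$ and $K$ is positive semi-definite.

Fix a split and put
\begin{equation*}
\kappa=(\mu-\nu)^{\top}K(\mu-\nu),\qquad C=\sum_{j\in A,\,k\notin A}c_{jk}\sqrt{\mu_j\nu_k}.
\end{equation*}
Up to terms that do not depend on $r$, the expected score $S(p_r,p_t)$ equals
\begin{equation*}
-a[t\log r+(1-t)\log(1-r)]+C\left[t\sqrt{\frac{1-r}{r}}+(1-t)\sqrt{\frac{r}{1-r}}\right]+\kappa(r-t)^2.
\end{equation*}
Differentiation gives
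\begin{equation}
\frac{\partial}{\partial r}S(p_r,p_t)=(r-t)w(r),\qquad w=2\kappa+az+\frac{C}{2}z^{3/2},\qquad z=\frac{1}{r(1-r)}.
\label{eq:weight}
\end{equation}
Here $w$ is the weight function of \citet{sch-89}, and propriety requires $w\ge0$. It follows that
\begin{equation}
M(t,\gamma)=\int_0^{\gamma}x\,[w(t-x)-w(t+x)]\,\ud x.
\label{eq:margin}
\end{equation}
Since $w(r)=w(1-r)$, every rule~(\ref{eq:family}) is even-handed. Our main result is the converse.

\begin{proposition}
\label{prop:main}
Let $m\ge3$. A proper scoring rule on $\mathcal{P}_m$ that is cautious, bold or even-handed has the form~(\ref{eq:family}).
\end{proposition}

The rule is not assumed to be continuous, bounded or symmetric in the categories. The proof is given in sections~\ref{sec:equation} and~\ref{sec:solution}. Its first consequence is a complete description of the cautious rules among the proper ones.

\begin{proposition}
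\label{prop:cautious}
Let $m\ge3$. A proper scoring rule on $\mathcal{P}_m$ is cautious if and only if it has the form~(\ref{eq:family}) with $a\ge-\frac32\min_{j\ne k}c_{jk}$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:main}, we need only consider rules~(\ref{eq:family}). For $0<x<t<1/2$ we have $z(t-x)>z(t+x)\ge4$. So~(\ref{eq:margin}) is non-negative provided that
\begin{equation}
\frac{\ud w}{\ud z}=a+\frac{3C}{4}z^{1/2}
\label{eq:slope}
\end{equation}
is non-negative for $z>4$. This condition is also necessary, because $M(t,\gamma)=-\frac23\gamma^3w'(t)+o(\gamma^3)$ as $\gamma\to0$. Thus the rule is cautious exactly when $a+3C/2\ge0$ for every split. Now $\sum_j\sqrt{\mu_j}\ge1$ and $\sum_k\sqrt{\nu_k}\ge1$, so $C\ge\min c_{jk}$. Letting $\mu\to e_j$ and $\nu\to e_k$ gives $C\to c_{jk}$. The infimum of $C$ is therefore $\min c_{jk}$.
\end{proof}

\subsection{The spherical scoring rule and its replacements}
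The spherical rule is $S(f,j)=-f_j/\|f\|_2$. For $p=p_t$ and $v=\gamma(\mu-\nu)$, the calculation in Proposition 3.5 of \citet{mac-13} gives
\begin{equation*}
\frac{\langle p+v,p\rangle^2}{\|p+v\|_2^2}-\frac{\langle p-v,p\rangle^2}{\|p-v\|_2^2}
=\frac{4\langle v,p\rangle\left(\|p\|_2^2\|v\|_2^2-\langle v,p\rangle^2\right)}{\|p+v\|_2^2\,\|p-v\|_2^2}.
\end{equation*}
Hence $M(t,\gamma)$ has the sign of $t\|\mu\|_2^2-(1-t)\|\nu\|_2^2$. This is always negative for $t<1/m$. It is positive for $t>1/m$ when $A$ is a single category and $\nu$ is uniform. So the spherical rule is not bold when $m\ge3$. The next proposition shows that no other rule can take its place.

\begin{proposition}
\label{prop:bold}
Let $m\ge3$. Every bold proper scoring rule on $\mathcal{P}_m$ is quadratic, and so has $M\equiv0$.
\end{proposition}

In other words, a proper rule that strictly prefers under-estimating an unlikely event in one comparison must strictly prefer over-estimating an unlikely event in another.\medskip

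\begin{proof}
The rule has the form~(\ref{eq:family}). Letting $\gamma\to0$ as above shows that~(\ref{eq:slope}) is non-positive for all $z>4$ and all splits. Hence $C=0$ for every split, so all the $c_{jk}$ vanish, and $a\le0$. Propriety requires $2\kappa+az\ge0$ for large $z$, so $a=0$. Then $w$ is constant and~(\ref{eq:margin}) vanishes.
\end{proof}

The threshold $1/2$ cannot be lowered, whatever the number of categories.

\begin{proposition}
\label{prop:example}
Let $m\ge2$, $0<\tau<1/2$ and $0<\delta<1-2\tau$. The rule
\begin{equation*}
S(f,j)=\frac{m}{2\delta}\left(\|f\|_2^2-2f_j\right)+\log\left(f_j+\frac{\delta}{m}\right)+\frac{\delta}{m}\sum_{k=1}^m\log\left(f_k+\frac{\delta}{m}\right)
\end{equation*}
is strictly proper, and $M(t,\gamma)<0$ for every split and all $0<\gamma<t\le\tau$.
\end{proposition}
\begin{proof}
Put $x_k=p_k+\delta/m$ and $y_k=f_k+\delta/m$. Since $\sum x_k=\sum y_k$,
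\begin{equation*}
S(f,p)-S(p,p)=\sum_k\left[\frac{m}{2\delta}(x_k-y_k)^2-\int_{y_k}^{x_k}\frac{x_k-u}{u}\,\ud u\right].
\end{equation*}
In each integral $u>\delta/m$, so each term is positive unless $x_k=y_k$. This proves strict propriety.

Now take $p=p_t$ and let $\psi(u)=\log[(1+u)/(1-u)]$. The quadratic part contributes nothing to the margin, and so
\begin{equation*}
M(t,\gamma)=\sum_{k\notin A}x_k\psi\left(\frac{\gamma\nu_k}{x_k}\right)-\sum_{k\in A}x_k\psi\left(\frac{\gamma\mu_k}{x_k}\right).
\end{equation*}
The function $\psi$ is strictly convex on $[0,1)$ and vanishes at $0$. Hence $x\psi(c/x)$ is strictly decreasing in $x>c$, for each $c>0$. Write $\Phi(x)=x\psi(\gamma/x)$. Since $x_k>(1-t)\nu_k$, the first sum is at most $\Phi(1-t)$. By Jensen's inequality, the second is at least $\Phi(\sum_{k\in A}x_k)\ge\Phi(t+\delta)$. The result follows because $t+\delta<1-t$.
\end{proof}

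\subsection{The break-even error}
How strong can a cautious preference be? Following Proposition 2.3 of \citet{mac-13}, we measure it by the under-estimate $\gamma^*$ that ties with an over-estimate $\gamma$:
\begin{equation}
S(p_{t-\gamma^*},p_t)=S(p_{t+\gamma},p_t).
\label{eq:tie}
\end{equation}

\begin{proposition}
\label{prop:tie}
Let $m\ge3$ and let $S$ be strictly proper and cautious. Fix a split and $\lambda\in(0,1)$, and take $\gamma=\lambda t$ with $t<1/2$. Then~(\ref{eq:tie}) has a unique solution $\gamma^*\in(0,\gamma]$, and
\begin{equation*}
\lim_{t\to0}\frac{\gamma^*}{\gamma}\ge\frac{1}{1+\lambda}.
\end{equation*}
Equality holds if and only if $C>0$. In particular, it holds for the pairwise exponential score with all $c_{jk}>0$.
\end{proposition}

At equality, dividing a small probability by $1+\lambda$ costs asymptotically the same as multiplying it by $1+\lambda$.\medskip

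\begin{proof}
By Proposition~\ref{prop:main}, equation~(\ref{eq:weight}) applies. Strict propriety shows that $w\ge0$ is not identically zero, so it has finitely many zeros. Thus $S(p_r,p_t)$ is continuous and strictly monotone on either side of $r=t$. Together with $M\ge0$, this gives existence and uniqueness. Equation~(\ref{eq:tie}) reads
\begin{equation*}
\int_0^{\gamma^*/t}x\,w(t-tx)\,\ud x=\int_0^{\lambda}x\,w(t+tx)\,\ud x.
\end{equation*}
As $r\to0$, $w(r)$ is asymptotic to a positive multiple of $r^{-\alpha}$, where $\alpha\in\{0,1,3/2\}$ and $\alpha=3/2$ exactly when $C>0$. Dividing by $w(t)$, we see that $\gamma^*/t$ tends to the unique solution $\lambda^*$ of
\begin{equation}
\int_0^{\lambda^*}x(1-x)^{-\alpha}\,\ud x=\int_0^{\lambda}x(1+x)^{-\alpha}\,\ud x.
\label{eq:limit}
\end{equation}
The left integrand increases with $\alpha$ and the right one decreases, so $\lambda^*$ is strictly decreasing in $\alpha$. For $\alpha=3/2$, the two sides are the values of $2(y^{1/2}+y^{-1/2}-2)$ at $y=1-\lambda^*$ and at $y=1+\lambda$. Hence $1-\lambda^*=1/(1+\lambda)$, that is, $\lambda^*/\lambda=1/(1+\lambda)$.
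\end{proof}

There is no such bound when $m=2$. Every weight $w=z^{\alpha}$ with $\alpha>0$ then defines a strictly proper cautious rule, and~(\ref{eq:limit}) gives $\lambda^*\to0$ as $\alpha\to\infty$.

\subsection{An equation for the entropy}
\label{sec:equation}
We now begin the proof of Proposition~\ref{prop:main}. The {\em entropy} of a proper rule is $G(p)=S(p,p)$. As a minimum of linear functions, it is concave and bounded above on $\mathcal{P}_m$, and it is therefore locally Lipschitz. We call a function $G$ {\em balanced} if for every split there is a number $\beta(\mu,\nu)$ such that
\begin{equation}
G(p_t)-G(p_{1-t})=(1-2t)\,\beta(\mu,\nu),\qquad 0<t<1.
\label{eq:balance}
\end{equation}

\begin{proposition}
\label{prop:balance}
If a proper rule is cautious, bold or even-handed, then its entropy is balanced.
\end{proposition}
\begin{proof}
Put $g(t)=G(p_t)$ and $d(t)=S(p_t,\mu)-S(p_t,\nu)$. Propriety gives
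$$g(t)\le S(p_r,p_t)=g(r)+(t-r)d(r).$$
So $d$ is a supergradient of $g$. Outside a countable set, it is continuous and equals $g'$. Moreover,
\begin{equation*}
M(t,\gamma)=g(t-\gamma)-g(t+\gamma)+\gamma[d(t-\gamma)+d(t+\gamma)].
\end{equation*}
For all but countably many $\gamma$, this is continuous in $t$ at $1/2$. The margin for the split $(\nu,\mu)$ at $(1-t,\gamma)$ is $-M(t,\gamma)$. For a cautious or bold rule, $M(\cdot,\gamma)$ is therefore non-negative on one side of $1/2$ and non-positive on the other. In all three cases, then, $M(1/2,\gamma)=0$ for almost every $\gamma$.

With $\chi(\gamma)=g(1/2+\gamma)-g(1/2-\gamma)$, this says that $\gamma\chi'=\chi$ almost everywhere. Since $\chi$ is locally Lipschitz, $\chi(\gamma)/\gamma$ is constant, which is~(\ref{eq:balance}).
\end{proof}

For $m=3$, the map $p_t\mapsto p_{1-t}$ replaces one of the homogeneous coordinates $(x,y,z)$, say $x$, by $(y+z)^2/x$. This is the move that generates the squares of Markoff triples. We shall apply two of these moves alternately and sum along the resulting path, a device that also appears in the proof of McShane's identity by \citet{bow-96}. No result from that theory is needed.

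For $l>0$ and real $\theta$, define
\begin{equation*}
P_l(\theta)=\frac{\left(\cosh^2\theta,\ \cosh^2(\theta+l),\ \sinh^2l\right)}{2\cosh l\,\cosh\theta\,\cosh(\theta+l)}.
\end{equation*}
The entries sum to one because $\cosh^2\theta+\sinh^2l=\cosh(\theta-l)\cosh(\theta+l)$. Every $(x,y,z)\in\mathcal{P}_3$ is of this form. Indeed, we can solve $4xy=1/\cosh^2l$ for $l$, and then $2y-1=\tanh l\tanh\theta$ for $\theta$, since $(2y-1)^2<1-4xy$. Let a star denote exchange of the first two entries. As $\theta\to\infty$,
\begin{equation*}
P_l(\theta)\to Q_l=\tfrac12(1-\tanh l,\ 1+\tanh l,\ 0),\qquad P_l(-\theta)\to Q_l^*.
\end{equation*}

Let $G$ be a balanced function on $\mathcal{P}_3$, and for $r>0$ write
\begin{equation*}
U(r)=\beta\left(e_2,\frac{e_1+re_3}{1+r}\right),\qquad V(r)=\beta\left(e_1,\frac{e_2+re_3}{1+r}\right).
\end{equation*}
The points $P_l(\theta-l)^*$ and $P_l(\theta)$ have the same ratio $r=\sinh^2l/\cosh^2\theta$ of third to first entry. Their second entries are $(1\mp\tanh l\tanh\theta)/2$. Applying~(\ref{eq:balance}) to these points, and then to their starred versions, gives
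\begin{equation}
\begin{aligned}
G(P_l(\theta-l)^*)-G(P_l(\theta))&=\tanh l\,\tanh\theta\;U(\sinh^2l/\cosh^2\theta),\\
G(P_l(\theta-l))-G(P_l(\theta)^*)&=\tanh l\,\tanh\theta\;V(\sinh^2l/\cosh^2\theta).
\end{aligned}
\label{eq:step}
\end{equation}
We first use these relations to control $G$ near the boundary.

\begin{proposition}
\label{prop:bounded}
If $m\ge3$, every concave balanced function $G$ on $\mathcal{P}_m$ is bounded.
\end{proposition}
\begin{proof}
By concavity, $G$ is bounded above. It suffices to find, for each $j$, a sequence in $\mathcal{P}_m$ tending to $e_j$ along which $G$ is bounded below, because every point of $\mathcal{P}_m$ is a convex combination of terms of such sequences. We may restrict $G$ to the triangle spanned by $e_j$, another vertex and the uniform distribution on the remaining categories. Thus we may assume that $m=3$ and $j=3$.

Choose a constant $F_0$ such that $F(p)=F_0-G(p)-G(p^*)$ is non-negative. Then $F$ is convex and $F(p^*)=F(p)$. For large $y$, define $\Theta_l>0$ by $\cosh\Theta_l=e^y\sinh l$, and put
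\begin{equation*}
I_l(y)=\int_0^lF(P_l(\Theta_l-x))\,\ud x.
\end{equation*}
The functions $U$ and $V$ are continuous, by~(\ref{eq:balance}) with $t=1/4$. Add the two equations~(\ref{eq:step}) and integrate over $0\le\theta\le\Theta_l$. The substitution $u=\log(\cosh\theta/\sinh l)$ yields
\begin{equation}
I_l(y)=\tanh l\int_0^y(U+V)(e^{-2u})\,\ud u+k_l,
\label{eq:window}
\end{equation}
where $k_l$ does not depend on $y$.

We compare $l=1$ with $l=4$. Let $X=P_1(\Theta_1-x)$ with $x\in[0,1]$, and $Y=P_4(\Theta_4-x')$ with $x'\in[0,2]$. As $y\to\infty$, the third entry of $P_l(\Theta_l-x)$ is asymptotic to $e^{2x-2y}/(1+e^{2l})$, uniformly for $x\in[0,l]$. Since $1/(1+e^2)>e^{-4}$, the third entry of $X$ eventually exceeds that of $Y$. Also $X\to Q_1$ and $Y\to Q_4$ uniformly, and $Q_1$ lies strictly between $Q_4$ and $Q_4^*$. So for large $y$, and all $x$ and $x'$, the point $X$ lies in the triangle with vertices $Y$, $Y^*$ and $p^{\circ}=(1/3,1/3,1/3)$. Hence $F(X)\le F(Y)+F(p^{\circ})$. Averaging over $x$ and $x'$ gives
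$$I_1(y)\le\tfrac12I_4(y)+F(p^{\circ}).$$
Because $\tanh1>\frac12\tanh4$, the integral in~(\ref{eq:window}) is bounded above as $y\to\infty$, and so is $I_1(y)$.

Consequently $G$ is bounded below along some sequence $X_n\to Q_1$. By concavity, it is uniformly bounded below on the segments from $X_n$ to $(e_3+Q_1)/2$. Letting $n\to\infty$ shows that $G(te_3+(1-t)Q_1)$ is bounded below for $0<t\le1/2$. Equation~(\ref{eq:balance}) for the split $(e_3,Q_1)$ extends this to $1/2\le t<1$, which supplies the required sequence.
\end{proof}

\subsection{Solution of the equation}
\label{sec:solution}
Call $U$ an {\em edge function} if $U(r)=g(r/(1+r))$ for $r>0$, where $g$ is continuous and concave on $[0,1]$, $g(0)=0$ and $g(t)=g(1-t)$. An edge function is non-negative and locally Lipschitz, and $U(r)=U(1/r)$. Since $g$ is non-decreasing on $[0,1/2]$ and $g(t)/t$ is non-increasing,
\begin{equation}
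U(r)\le U(r')\le\frac{r'}{r}\,U(r),\qquad 0<r\le r'\le1.
\label{eq:mono}
\end{equation}
The binary logarithmic, exponential and quadratic scores have the edge functions
\begin{equation*}
h(r)=\log(1+r)-\frac{r\log r}{1+r},\qquad R(r)=\frac{2\sqrt r}{1+r},\qquad B(r)=\frac{r}{(1+r)^2}.
\end{equation*}
These are linearly independent, as their behaviour at $0$ shows. Summing~(\ref{eq:step}) will lead to the series in the next proposition, which is the main step of the proof.

\begin{proposition}
\label{prop:edge}
Let $U$ and $V$ be edge functions. Write $U_n=U$ for even $n$ and $U_n=V$ for odd $n$. Suppose that for all $l>0$ and all real $\theta$,
\begin{equation}
\sum_{n=-\infty}^{\infty}\tanh(\theta+nl)\;U_n\!\left(\frac{\sinh^2l}{\cosh^2(\theta+nl)}\right)=0,
\label{eq:series}
\end{equation}
the series converging absolutely. Then
$$U=ah+c_UR+q_UB,\qquad V=ah+c_VR+q_VB$$
for real constants $a,q_U,q_V$ and constants $c_U,c_V\ge0$.
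\end{proposition}
\begin{proof}
Replacing $\theta$ by $\theta+l$ exchanges $U$ and $V$, so the hypothesis is symmetric in them. Put $W=U+V$. Fix $s=e^{2\theta}>1$, put $\sigma=(s+1)^2/s$, and let $\eps=e^{-2l}\to0$. Implied constants may depend on $s$, $U$ and $V$.

The term of~(\ref{eq:series}) with $n=0$ is
$$\frac{s-1}{s+1}\,U\!\left(\frac{\sigma\eps}{(1-\eps)^2}\right).$$
For $n\ge1$, the terms with indices $\pm n$ are
\begin{equation*}
\pm\frac{1-s^{\mp1}\eps^n}{1+s^{\mp1}\eps^n}\;U_n\!\left(\frac{(1-\eps)^2s^{\mp1}\eps^{n-1}}{(1+s^{\mp1}\eps^n)^2}\right).
\end{equation*}
By~(\ref{eq:mono}), these equal $\pm(1+O(\eps))U_n(s^{\mp1}\eps^{n-1})$, uniformly in $n\ge2$. Absolute convergence, applied also with $U$ and $V$ exchanged, shows that $\sum_{k\ge1}W(\eps^k)$ is finite. By monotonicity, this sum stays bounded as $\eps\to0$.

Let $E_sV(\eps)$ be the sum of the two terms with $n=\pm1$. Using $V(r)=V(1/r)$ and the Lipschitz property, we have
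\begin{align*}
E_sV(\eps)={}&(1-2\eps/s)\,V\big(s+2(s+1)\eps\big)\\
&-(1-2s\eps)\,V\big(s-2s(s+1)\eps\big)+O(\eps^2).
\end{align*}
Thus $E_sV(\eps)=O(\eps)$. If $V$ is differentiable at $s$, then $E_sV(\eps)/\eps$ tends to
\begin{equation}
DV(s)=2\left(s-\frac1s\right)V(s)+2(s+1)^2V'(s)=2s\,\frac{\ud}{\ud s}\frac{V(s)}{B(s)}.
\label{eq:D}
\end{equation}
Collect the leading parts of the terms with $n=0,\pm2$ in
\begin{equation*}
T_sU(\eps)=\frac{s-1}{s+1}\,U(\sigma\eps)+U(\eps/s)-U(s\eps).
\end{equation*}
Equation~(\ref{eq:series}) then becomes
\begin{equation}
T_sU(\eps)+E_sV(\eps)=\sum_{k\ge2}\left[U_{k+1}(s\eps^k)-U_{k+1}(\eps^k/s)\right]+O\Big(\eps\sum_{k\ge1}W(\eps^k)\Big).
\label{eq:master}
\end{equation}

{\em Step 1: $W$ decays like a power.} The function $\omega(y)=W(e^{-y})$ is non-increasing on $[0,\infty)$, and it is integrable because $\sum_kW(\eps^k)<\infty$. Take $s=e^2$, so that $(s-1)/(s+1)>3/4$. Adding~(\ref{eq:master}) to its counterpart with $U$ and $V$ exchanged, and using $W(\sigma\eps)\ge W(\eps)$, we obtain for large $y$
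\begin{equation*}
\tfrac34\,\omega(y)\le\sum_{k\ge1}[\omega(ky-2)-\omega(ky+2)]+O(e^{-y}).
\end{equation*}
Integrate over $y\ge L$ and write $J(L)=\int_L^{\infty}\omega$. The $k$th term contributes $k^{-1}\int_{kL-2}^{kL+2}\omega$. For large $L$, the intervals with $k\ge2$ are disjoint subsets of $[L,\infty)$. Hence
\begin{equation*}
\tfrac34J(L)\le J(L-2)-J(L+2)+\tfrac12J(L)+O(e^{-L}).
\end{equation*}
Since $J(L+2)\le J(L)$, this gives $J(L+2)\le\frac45J(L-2)+O(e^{-L})$. So $J$ decays exponentially. As $\omega(y)\le J(y-1)$, it follows that $W(\eps)=O(\eps^{\alpha})$ for some $\alpha>0$.\medskip

{\em Step 2: the square root term.} Suppose that $W(\eps)=O(\eps^{\alpha})$ with $0<\alpha\le1/2$. Then~(\ref{eq:master}) gives $T_sU(\eps)=O(\eps^{2\alpha})$. Choose $s$ to be the golden ratio $\phi$. Since $\sigma=\phi^3$ and $(\phi-1)/(\phi+1)=\phi^{-3}$, the three arguments in $T_{\phi}U$ are in geometric progression. With
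$$\rho=\phi^{-2},\qquad u(x)=U(x)/\sqrt x,\qquad v(x)=u(\rho x)-u(x),$$
we find that $T_{\phi}U(x/\phi^3)=\rho\sqrt x\,[v(\rho x)-\rho^{1/2}v(x)]$. Therefore
\begin{equation*}
v(\rho x)=\rho^{1/2}v(x)+O(x^{2\alpha-1/2}).
\end{equation*}
Iterating from a fixed interval $[\rho x_0,x_0]$ gives $v(x)=O(x^{2\alpha-1/2})$ if $\alpha<1/2$, and $v(x)=O(x^{1/2}\log(1/x))$ if $\alpha=1/2$. Summing these differences shows that $U(x)=O(x^{2\alpha})$ if $\alpha<1/4$, and that $U(x)=O(x^{1/2})$ if $\alpha>1/4$. The same holds for $V$.

By Step 1, we can start from $\alpha=2^{-N}/3$ for some integer $N\ge0$. Repeated doubling brings us to $\alpha=1/3$, and one more application gives $\alpha=1/2$. The bound on $v$ now shows that $u(\rho^nx)$ converges locally uniformly to a continuous function $c(x)\ge0$, with
\begin{equation*}
c(\rho x)=c(x),\qquad U(x)=c(x)\sqrt x+O(x\log(1/x)).
\end{equation*}
For every $s>1$ we have $T_sU(\eps)=O(\eps)$. Replace $\eps$ by $\rho^n\eps$, divide by $(\rho^ns\eps)^{1/2}$ and let $n\to\infty$. This yields, for all $\eps>0$,
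\begin{equation*}
c(s\eps)=\left(1-\frac1s\right)c(\sigma\eps)+\frac1s\,c(\eps/s).
\end{equation*}
The function $c$ attains its maximum, say at $x_1$. Taking $\eps=x_1/s$ shows that the maximum is also attained at $x_1/s^2$, for every $s>1$. So $c$ is a constant, which we call $2c_U$. Define $c_V$ in the same way. Then
$$\tilde U=U-c_UR\quad\mbox{and}\quad\tilde V=V-c_VR$$
are both $O(x\log(1/x))$ as $x\to0$.\medskip

{\em Step 3: the logarithmic and quadratic terms.} We have
\begin{equation*}
\tanh x\;R\!\left(\frac{\sinh^2l}{\cosh^2x}\right)=\frac{1}{\cosh(x-l)}-\frac{1}{\cosh(x+l)}.
\end{equation*}
So the edge functions $c_UR$ and $c_VR$ satisfy~(\ref{eq:series}), the even and the odd terms telescoping separately. Subtracting their version of~(\ref{eq:master}) from that for $U$ and $V$ gives
$$T_s\tilde U(\eps)+E_s\tilde V(\eps)=O(\eps^{3/2}).$$
Put $\Lambda(y)=e^y\tilde U(e^{-y})$, which is $O(y)$ as $y\to\infty$. At each $s>1$ where $V$ is differentiable, division by $\eps=e^{-y}$ shows that, as $y\to\infty$,
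\begin{equation}
\left(s-\frac1s\right)\Lambda(y-\log\sigma)+\frac1s\,\Lambda(y+\log s)-s\,\Lambda(y-\log s)\to-D\tilde V(s).
\label{eq:abel}
\end{equation}

The quantity $\eta^2\int_0^{\infty}e^{-\eta y}\Lambda(y)\,\ud y$ is bounded as $\eta\downarrow0$. Choose a sequence of $\eta$, independent of $s$, along which it has a limit $a$. Along this sequence, for every fixed real $x$,
\begin{equation*}
\eta\int_0^{\infty}e^{-\eta y}[\Lambda(y+x)-\Lambda(y)]\,\ud y=\eta(e^{\eta x}-1)\int_0^{\infty}e^{-\eta y}\Lambda(y)\,\ud y+O(\eta)\to ax.
\end{equation*}
The three coefficients in~(\ref{eq:abel}) sum to zero. Averaging~(\ref{eq:abel}) against $\eta e^{-\eta y}$ therefore gives
\begin{equation*}
D\tilde V(s)=a\left[2\left(s-\frac1s\right)\log(1+s)-2s\log s\right]=a\,Dh(s),
\end{equation*}
where the last equality uses $h'(s)=-\log s/(1+s)^2$. This holds for almost every $s>1$. By~(\ref{eq:D}), the locally Lipschitz function $(\tilde V-ah)/B$ is constant on $(1,\infty)$. The symmetry $r\mapsto1/r$ then gives $\tilde V=ah+q_VB$ everywhere.

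Exchanging the roles of $U$ and $V$ gives $\tilde U=a'h+q_UB$ for some $a'$. But then $\Lambda(y)=a'y+O(1)$, and the definition of $a$ shows that $a=a'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Propositions~\ref{prop:balance} and~\ref{prop:bounded}, the entropy $G$ is balanced and bounded. A bounded concave function on the relative interior of a simplex extends to a continuous concave function on the closed simplex \citep[Theorem 10.3]{roc-70}. Letting $t\to0$ in~(\ref{eq:balance}) gives $\beta(\mu,\nu)=G(\nu)-G(\mu)$. By continuity,
\begin{equation}
G(p_t)-G(p_{1-t})=(1-2t)[G(\nu)-G(\mu)]
\label{eq:closed}
\end{equation}
for all $\mu$ and $\nu$ with disjoint supports, whether or not these are complementary. After subtracting $b_j=G(e_j)$ from $S(f,j)$, we may assume that $G$ vanishes at the vertices. Equation~(\ref{eq:closed}) then shows that
$$U_{jk}(r)=G\left(\frac{e_j+re_k}{1+r}\right)$$
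is an edge function, and that $U_{jk}=U_{kj}$.

Take any three categories and label them $1,2,3$. On the corresponding face,~(\ref{eq:step}) holds with $U=U_{13}$ and $V=U_{23}$. Let $X_n=P_l(\theta+nl)$ for even $n$, and $X_n=P_l(\theta+nl)^*$ for odd $n$. Then $G(X_{n-1})-G(X_n)$ is $\tanh l$ times the $n$th term of~(\ref{eq:series}). As $n\to\pm\infty$, $G(X_n)$ tends to $G(Q_l)=G(Q_l^*)$. So the series telescopes to zero. It converges absolutely because each tail has terms of one sign. Proposition~\ref{prop:edge} now gives
$$U_{jk}=ah+c_{jk}R+q_{jk}B,\qquad c_{jk}\ge0.$$
The coefficient $a$ is the same for any two edges with a common vertex, and hence for all edges.

Define
\begin{equation*}
G_0(p)=-a\sum_jp_j\log p_j+\sum_{j<k}\left(2c_{jk}\sqrt{p_jp_k}+q_{jk}p_jp_k\right).
\end{equation*}
This agrees with $G$ on every edge. It also satisfies~(\ref{eq:closed}), because $G_0(p_t)-tG_0(\mu)-(1-t)G_0(\nu)$ is a linear combination of $t\log t+(1-t)\log(1-t)$, $\sqrt{t(1-t)}$ and $t(1-t)$.

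We show that $Z=G-G_0$ vanishes, by induction on the size of the support. A vector with at least three positive entries lies inside a triangle spanned by two vertices $e_j,e_k$ of its support and its conditional distribution on the rest. By the induction hypothesis, $Z$ vanishes on the boundary of this triangle. Equations~(\ref{eq:step}) did not use concavity, so they apply to $Z$ on the triangle, with zero right hand sides. Thus $Z(X_n)$ does not depend on $n$. It tends to zero as $n\to\infty$, and $X_0$ can be any interior point of the triangle. Hence $G=G_0$.

Finally, $G_0$ is differentiable on $\mathcal{P}_m$, so propriety forces $p\mapsto S(f,p)$ to be its tangent at $f$. The rule~(\ref{eq:family}) with $K_{jj}=0$, $K_{jk}=-q_{jk}/2$ and $b_j=0$ has entropy $G_0$. Its expected score is this same tangent, since that is true of each of its three parts. The two rules therefore coincide.
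\end{proof}

\section{Density Forecasts}
\label{sec:dens}
Let $\mathcal{P}$ be a class of probability densities on the real line. Given $p\in\mathcal{P}$ and a Borel set $A$ with $0<\int_Ap<1$, let $\mu$ and $\nu$ be the conditional densities of $p$ on $A$ and on its complement. We assume that $\mathcal{P}$ is {\em closed under reweighting}, meaning that it always contains $p_t=t\mu+(1-t)\nu$ for $0<t<1$. We also assume that $S(f,\cdot)$ is integrable with respect to $p$ for all $f,p\in\mathcal{P}$. Propriety, the margin $M$ and the three attitudes are then defined as before.

\begin{proposition}
\label{prop:dens}
Under these assumptions, let $S$ be a proper rule that is cautious, bold or even-handed.
\begin{enumerate}
\item[(a)] For every $p$ and $A$, equation~(\ref{eq:weight}) holds for some constants $\kappa$, $a$ and $C\ge0$. The constant $a=a(p)$ does not depend on $A$.
\item[(b)] The rule is cautious if and only if $a(p)\ge0$ for all $p\in\mathcal{P}$.
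\item[(c)] If the rule is bold, then $M\equiv0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Partition the line into $m\ge3$ sets of positive probability under $p$, with conditional densities $\xi_1,\ldots,\xi_m$. Reweighting one set at a time shows that $\sum_kx_k\xi_k\in\mathcal{P}$ for every $x\in\mathcal{P}_m$. The categorical rule
$$S'(x,j)=\int S\Big(\sum_kx_k\xi_k,\,y\Big)\,\xi_j(y)\,\ud y$$
is proper and inherits the attitude of $S$. So it has the form~(\ref{eq:family}).

Since $p$ has no atoms, any two events are, up to null sets, unions of cells of such a partition. This gives~(\ref{eq:weight}) for both events with the same $a$. The coefficients in~(\ref{eq:weight}) are determined by $w$, so they do not depend on the partition. This proves (a), and Proposition~\ref{prop:bold} gives (c).

If $a(p)\ge0$ for all $p$, then~(\ref{eq:margin}) and~(\ref{eq:slope}) show that $S$ is cautious. Conversely, suppose that $S$ is cautious, and fix $p$ and $A$. Divide each of $A$ and its complement into $n\ge2$ sets of equal probability. For this partition, $C$ is a sum of $n^2$ terms $c_{jk}/n$, so $\min c_{jk}\le C/n$. Proposition~\ref{prop:cautious} gives $a(p)\ge-3C/(2n)$. Letting $n\to\infty$ proves (b).
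\end{proof}

The threshold $1/2$ is sharp here too. Fix a positive density $\pi$ and let $\mathcal{P}$ consist of the densities with $\int f^2/\pi<\infty$. For $0<\delta<1-2\tau$, take
\begin{equation*}
S(f,x)=\frac{1}{2\delta}\left(\int\frac{f^2}{\pi}-\frac{2f(x)}{\pi(x)}\right)+\log\left(\frac{f(x)}{\pi(x)}+\delta\right)+\delta\int\pi\log\left(\frac{f}{\pi}+\delta\right).
\end{equation*}
All expected scores are finite by the Cauchy--Schwarz inequality. The proof of Proposition~\ref{prop:example} applies with integrals in place of sums and $\pi$ in place of $1/m$. So this rule is strictly proper, and it strictly prefers under-estimating every event of probability at most $\tau$. The spherical rule has this property on the square integrable densities for no $\tau>0$, since $t\|\mu\|_2^2-(1-t)\|\nu\|_2^2$ is positive when $\mu$ is sufficiently concentrated.

\section{Discussion and Conclusions}
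\label{sec:disc}
With two outcomes, caution and boldness towards the unlikely outcome are equally available, as the logarithmic and spherical rules show. A third outcome removes this symmetry. Caution survives, but only within the family~(\ref{eq:family}), and for strictly proper rules its limiting strength at rare events cannot exceed that of the pairwise exponential score. Boldness survives only as indifference. This is consistent with the density propositions of \citet{mac-13}, which concern a different class of errors. It does limit the use of the spherical rule as a guard against over-estimating rare events: that rule responds to the height of the distribution on an event, rather than to the event's probability.

The classification can also be read as a statement about entropies. The chain rule that characterises Shannon entropy \citep{fad-56} makes the entropy of mixing, $G(p_t)-tG(\mu)-(1-t)G(\nu)$, a function of $t$ alone. Equation~(\ref{eq:closed}) lets it depend arbitrarily on $\mu$ and $\nu$, and asks only for symmetry between $t$ and $1-t$. We have shown that, for concave $G$ on three or more outcomes, this admits just two further ingredients. One is a polynomial of degree at most two. The other is, up to a linear term,
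$$-\sum_{j<k}c_{jk}\left(\sqrt{p_j}-\sqrt{p_k}\right)^2.$$
This is minus a discrete Fisher information, so the third ingredient is an analogue of the score of \citet{hyv-05}.

Three features of the setting should be kept in mind. First, the preference is required for all events of probability below $1/2$, and Proposition~\ref{prop:example} shows that this matters. Second, forecasts may come arbitrarily close to the boundary. If all probabilities are known to be at least $\delta>0$, then $\|f-e_j\|_2^2/(2\delta)+\log f_j$ is proper on that smaller set and reverses every margin of the logarithmic rule. Third, errors range over all $0<\gamma<t$, as in Machete's binary propositions, and so they may carry the quoted probability past $1/2$. We have not classified the rules whose preference is required only for infinitesimal errors.

\begin{thebibliography}{99}
\bibitem[Bowditch(1996)]{bow-96}
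Bowditch, B.~H. (1996). A proof of McShane's identity via Markoff triples. {\em Bulletin of the London Mathematical Society} 28, 73--78.
\bibitem[Buchweitz et al.(2025)]{buc-25}
Buchweitz, E., Romano, J.~V. and Tibshirani, R.~J. (2025). Asymmetric penalties underlie proper loss functions in probabilistic forecasting. arXiv:2505.00937.
\bibitem[Buja et al.(2005)]{buj-05}
Buja, A., Stuetzle, W. and Shen, Y. (2005). Loss functions for binary class probability estimation and classification: structure and applications. Working paper, University of Pennsylvania.
\bibitem[Dawid et al.(2012)]{daw-12}
Dawid, A.~P., Lauritzen, S. and Parry, M. (2012). Proper local scoring rules on discrete sample spaces. {\em Annals of Statistics} 40, 593--608.
\bibitem[Faddeev(1956)]{fad-56}
Faddeev, D.~K. (1956). On the concept of entropy of a finite probabilistic scheme. {\em Uspekhi Matematicheskikh Nauk} 11, 227--231.
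\bibitem[Gneiting and Raftery(2007)]{gne-07}
Gneiting, T. and Raftery, A.~E. (2007). Strictly proper scoring rules, prediction, and estimation. {\em Journal of the American Statistical Association} 102, 359--378.
\bibitem[Hyv\"arinen(2005)]{hyv-05}
Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. {\em Journal of Machine Learning Research} 6, 695--709.
\bibitem[Jiao et al.(2014)]{jia-14}
Jiao, J., Courtade, T., No, A., Venkat, K. and Weissman, T. (2014). Information measures: the curious case of the binary alphabet. arXiv:1404.6810.
\bibitem[Machete(2013)]{mac-13}
Machete, R.~L. (2013). Contrasting probabilistic scoring rules. {\em Journal of Statistical Planning and Inference} 143, 1781--1790. Proposition numbers refer to arXiv:1112.4530, version dated May 24, 2012.
\bibitem[Rockafellar(1970)]{roc-70}
Rockafellar, R.~T. (1970). {\em Convex Analysis}. Princeton University Press.
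\bibitem[Savage(1971)]{sav-71}
Savage, L.~J. (1971). Elicitation of personal probabilities and expectations. {\em Journal of the American Statistical Association} 66, 783--801.
\bibitem[Schervish(1989)]{sch-89}
Schervish, M.~J. (1989). A general method for comparing probability assessors. {\em Annals of Statistics} 17, 1856--1879.
\bibitem[Shuford et al.(1966)]{shu-66}
Shuford, E.~H., Albert, A. and Massengill, H.~E. (1966). Admissible probability measurement procedures. {\em Psychometrika} 31, 125--145.
\bibitem[Tan and Zhang(2020)]{tan-20}
Tan, Z. and Zhang, X. (2020). On loss functions and regret bounds for multi-category classification. arXiv:2005.08155.
\end{thebibliography}
\end{document}
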